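\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}

\title{\bfseries A Short Solution of the Robust Dividend, Reinsurance, and Capital Injection Problem for Two Collaborating Business Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insurer with two correlated diffusion reserves chooses dividends, cheap proportional reinsurance, and costless capital transfers. Each business line has its own positive aversion to model uncertainty. We give a short solution of this problem, which was posed by Boonen, Dela Vega, and Garces. The ratio of the value function to its derivative solves one autonomous first-order equation, whose right-hand side is the maximum of an explicit function over a shrinking square. This gives the value function, the dividend barrier, and a feedback saddle point by quadrature, without case distinctions or smooth-fit equations. The closed forms in the first version of their paper are false as stated, and the authors have since revised the solution. We prove the corrected theorem. After correcting one exponent, we also recover the original closed forms for an insurer that must keep its retention levels in the ratio that is optimal at low reserves. Finally, we show that the recursive equation for the value function has only one nonnegative solution.
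\end{abstract}

\section{Introduction}

The dividend problem of \citet{definetti} asks how an insurer should distribute its reserve when every payment brings ruin closer. For a diffusion reserve with cheap proportional reinsurance, \citet{ht} show that the optimal retention level grows linearly until it reaches one, and that dividends are paid at a barrier. Two lines that support each other through capital transfers are studied by \citet{aam} for compound Poisson reserves and by \citet{gsz} for diffusion reserves. \citet{bdz} add reinsurance, with bounded dividend rates.

A second strand of work allows the insurer to distrust its model. For a single line, \citet{ccy} use an entropy penalty, while \citet{fzs} and \citet{cpw} scale the penalty by the value, following \citet{maenhout}. \citet{bdg} bring the scaled penalty to two collaborating lines. Their main result (Theorems 3.4, 3.6, and 3.8) gives the value function and the optimal strategies in three regimes. Its proof uses a sign analysis of a quartic, two forms of a Riccati equation, smooth fit at two points, and an existence argument for the barrier in each Riccati case.

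That result needs a correction before it can be proved. It asserts that both retention levels stay constant once one of them reaches one, and this is false in general (see Section \ref{sec:example}). The authors make this correction in the revised version \citep{bdgrev}. There they solve the problem regime by regime (Theorems 3.6--3.19), with an additional region in which exactly one line retains all of its risk. They also announce a general characterization in Appendix F. We have seen the revised version only up to the opening of its Section 3. We therefore cannot compare our argument with that appendix line by line, and we claim priority neither for the correction nor for a solution covering all regimes.

This paper makes three contributions.
\begin{enumerate}
\item We prove the corrected theorem by a single argument, for all positive ambiguity-aversion parameters and all correlations in $(-1,1)$ (Theorem \ref{thm:main}). The ratio $y=g/g'$ of the value function to its derivative solves $y'=1+R(y)$, where $R(y)$ is the maximum of one fixed function over $[0,1/y]^2$. Since these squares are nested, $R$ decreases to zero and stays there. This gives concavity, the barrier, smooth fit, and the variational inequality above the barrier at once. The proof never asks which retention constraints bind.
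\item We read off the explicit parts of the solution (Corollaries \ref{cor:explicit}--\ref{cor:closed}). With a corrected exponent, the closed forms of \citet{bdg} solve a problem in which the ratio of the retention levels is fixed. For positive drifts and nonnegative correlation, they solve the original problem exactly when both lines reach full retention at the same reserve level.
\item We show that the recursive equation defining the value function has a unique nonnegative solution (Proposition \ref{prop:unique}). Remark 2.3 of the revised version leaves this question aside. The proof of Theorem \ref{thm:main} does not use this result.
\end{enumerate}

Several ingredients are borrowed. The substitution $g'/g$ appears in \citet{bdg}, and our verification theorem follows theirs. Writing a Hamilton--Jacobi--Bellman (HJB) equation as the optimization of a ratio with the variance in the denominator is a familiar device; see \citet{ps} and \citet{sannikov}. \citet{ks} combine a Riccati transformation with a parametric quadratic program. The uniqueness proof adapts the argument of \citet{kras} for monotone concave operators.

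Section \ref{sec:model} sets up the model, Section \ref{sec:solution} states the results, and Section \ref{sec:example} contains an example. The proofs are in Section \ref{sec:proofs}, followed by a conclusion and two appendices. Section \ref{sec:mainproof} and Appendix \ref{app:ver} together form the complete proof of the main theorem.

\section{Model}\label{sec:model}

\subsection{Problem Formulation}\label{sec:formulation}

Let $W_1,W_2$ be Brownian motions with correlation $\rho\in(-1,1)$, equipped with their augmented filtration. Fix $\mu_i\ge0$, $\sigma_i>0$, $\beta_i>0$, $\delta>0$, and weights $0<a_1\le a_2$. The reserve of Line $i$ satisfies
\begin{equation}\label{eq:state}
\dd X_i=\pi_i(\mu_i\,\dd t-\sigma_i\,\dd W_i)-\dd C_i+\dd L_i-\dd L_{3-i},\qquad X_i(0-)=x_i\ge0 .
\end{equation}
Here $\pi_i$ is the retained proportion of risk, $C_i$ is the cumulative dividend, and $L_i$ is the cumulative capital received from the other line. Write $X=X_1+X_2$ and $x=x_1+x_2$.

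The pair $\pi=(\pi_1,\pi_2)$ takes values in a set $K$. The problem of \citet{bdg} is the case $K=[0,1]^2$. We allow any convex polygon or segment with $0\in K\subseteq[0,1]^2$, since the proof is the same and a segment is needed in Corollary \ref{cor:closed}.

\begin{definition}
A control $u=(\pi,C_1,C_2,L_1,L_2)$ belongs to $\mathcal U$ if $\pi$ is progressively measurable and $K$-valued, the processes $C_i,L_i$ are adapted, nondecreasing, c\`adl\`ag, and zero at $0-$, and no jump takes a reserve below zero. A distortion $\theta=(\theta_1,\theta_2)$ belongs to $\Theta$ if it is progressively measurable and
\[
\Eb\exp\Big(\frac12\int_0^t\Big[\theta_1^2+\frac{(\theta_2-\rho\theta_1)^2}{1-\rho^2}\Big]\dd s\Big)<\infty\quad\text{for all }t>0 .
\]
\end{definition}

For $\theta\in\Theta$, Girsanov's theorem gives, on each finite horizon, a measure under which $W_i^\theta=W_i-\int_0^\cdot\theta_i\,\dd s$ are Brownian motions with correlation $\rho$. Denote its expectation by $\Eb^\theta$. The problem ends at
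\[
\tau=\inf\{t\ge0:\ \min\{X_1(t),X_2(t)\}<0\ \text{ or }\ X(t)=0\}.
\]
Put $c(\theta)=\sum_i\theta_i^2/(2\beta_i)$. For a Borel function $w:[0,\infty)\to[0,\infty)$, define
\[
G(t)=\sum_{i=1}^2a_i\int_{[0,t]}e^{-\delta s}\dd C_i+\int_0^te^{-\delta s}c(\theta)w(X)\,\dd s,
\qquad J_w(u,\theta)=\lim_{T\to\infty}\Eb^\theta[G(T\wedge\tau)].
\]
The value function is defined recursively by
\begin{equation}\label{eq:value}
V(x)=\sup_{u\in\mathcal U}\inf_{\theta\in\Theta}J_V(u,\theta).
\end{equation}
It depends only on $x$, because a free transfer at time zero can produce any split of the reserve. Our $\beta_i$ is the adjusted parameter $\widetilde\beta_i/a_i$ of \citet{bdg}.

\begin{definition}\label{def:barrier}
The \emph{barrier strategy} at $b\ge0$ acts as follows. At time zero, Line 1 transfers $(x_1-b)^+$ to Line 2, which pays $(x-b)^+$ as a dividend. Afterwards, the dividends of Line 2 reflect $X$ at $b$, and transfers reflect each $X_i$ at zero. Line 1 pays no dividends.
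\end{definition}

\begin{remark}
The two versions of the source paper define ruin slightly differently, and the value is the same for both. The revised version lets the problem continue while $X=0$. This adds nothing: under $\theta_i=\mu_i/\sigma_i$ the process $X+C_1+C_2$ is a martingale, so a nonnegative $X$ that has reached zero stays there and pays nothing. The first version takes $x_1,x_2>0$ and stops as soon as one line touches zero. This cannot increase a payoff. The optimal aggregate reserve below stays positive when $b>0$, so its payoff is still attained by restoring equal shares whenever one line holds at most a quarter of $X$.
\end{remark}

\subsection{Verification Theorem}

Let
\[
\mu=\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\qquad
D=\begin{pmatrix}\beta_1\sigma_1^2&0\\0&\beta_2\sigma_2^2\end{pmatrix}.
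\]
Both matrices are positive definite. For $g\in C[0,\infty)\cap C^2(0,\infty)$, set
\[
H(x,\pi,\theta)=\tfrac12\pi^\top\Sigma\pi\,g''(x)+\sum_{i=1}^2(\mu_i-\sigma_i\theta_i)\pi_i\,g'(x)+(c(\theta)-\delta)g(x).
\]
Such a function is a classical solution of the HJB equation if
\begin{equation}\label{eq:hjb}
\max\Big\{\sup_{\pi\in K}\inf_{\theta\in\Rb^2}H(x,\pi,\theta),\ a_2-g'(x)\Big\}=0\quad(x>0),\qquad g(0)=0 .
\end{equation}

\begin{theorem}[Verification]\label{thm:ver}
Let $g\in C[0,\infty)\cap C^2(0,\infty)$ be concave, with $g(0)=0$ and $g'=a_2$ on $(b,\infty)$ for some $b\ge0$. Let $\bar\pi:[0,\infty)\to K$ be Lipschitz with $\bar\pi(0)=0$, and let $\bar\theta:\Rb\to\Rb^2$ be bounded and Borel. Suppose that, for all $\pi\in K$ and $\theta\in\Rb^2$,
\begin{equation}\label{eq:verhyp}
H(x,\pi,\bar\theta(x))\le0\quad(x>0),\qquad H(x,\bar\pi(x),\theta)\ge0\quad(0<x\le b).
\end{equation}
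Then the barrier strategy at $b$ with retention $\bar\pi(X)$ defines a control $u^*\in\mathcal U$, and
\begin{equation}\label{eq:saddle}
J_g\big(u,\bar\theta(X^u)\big)\le g(x)\le J_g(u^*,\theta)\qquad\text{for all }u\in\mathcal U,\ \theta\in\Theta,
\end{equation}
where $X^u$ is the aggregate reserve under $u$. In particular, $g$ solves \eqref{eq:value}.
\end{theorem}

The proof is in Appendix \ref{app:ver}. We call $(u^*,\bar\theta)$ a \emph{feedback saddle point} when \eqref{eq:saddle} holds.

\section{Analytical Solutions}\label{sec:solution}

\subsection{The General Solution}

The construction is motivated by the variables $y=g/g'$ and $r=-gg''/(g')^2$, which satisfy $y'=1+r$. In these variables, $\inf_\theta H=g\,h_r(\pi/y)$, where
\[
h_s(p)=\mu^\top p-\tfrac12p^\top(D+s\Sigma)p-\delta\qquad(s\ge0,\ p\in\Rb^2).
\]
The HJB equation thus suggests taking $r$ to be the least $s\ge0$ for which $h_s\le0$ on $K/y$. For a single point $p$, the least such $s$ is
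\begin{equation}\label{eq:f}
f(p)=\frac{(2\mu^\top p-p^\top Dp-2\delta)^+}{p^\top\Sigma p},\qquad f(0)=0 .
\end{equation}
We therefore define
\begin{equation}\label{eq:R}
R(z)=\max_{\pi\in K}f(\pi/z),\qquad y^*=\inf\{z>0:R(z)=0\},\qquad b^*=\int_0^{y^*}\frac{\dd z}{1+R(z)},
\end{equation}
with $R(0)=R(0+)$. The functions $y$, $r$, and $g$ are defined by $g(0)=0$ and
\begin{equation}\label{eq:g}
x=\int_0^{y(x)}\frac{\dd z}{1+R(z)},\qquad r(x)=R(y(x)),\qquad
g(x)=a_2\,y(x)\exp\Big(\int_x^\infty\frac{r(\xi)}{y(\xi)}\,\dd\xi\Big).
\end{equation}
Finally, let
\begin{equation}\label{eq:feedback}
\bar\pi(x)=\operatorname*{arg\,max}_{\pi\in K}\Big\{y(x)\mu^\top\pi-\tfrac12\pi^\top\big(D+r(x)\Sigma\big)\pi\Big\},\qquad
\bar\theta_i(x)=\frac{\beta_i\sigma_i\bar\pi_i(x)}{y(x)},
\end{equation}
with $\bar\theta(x)=0$ for $x\le0$. The maximizer is unique by strict concavity.

\begin{theorem}\label{thm:main}
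For all parameters allowed in Section \ref{sec:formulation}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The barrier $b^*$ is finite. The function $g$ is increasing and concave, with $g'>a_2$ on $(0,b^*)$ and $g'=a_2$ on $(b^*,\infty)$.
\item The function $g$ is a classical solution of \eqref{eq:hjb}, and it solves the value equation \eqref{eq:value}.
\item The barrier strategy at $b^*$ with retention $\bar\pi(X)$ is admissible, as is the distortion $\bar\theta(X)$. Together they form a feedback saddle point.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:unique}
The function $g$ is the only nonnegative Borel solution of \eqref{eq:value}.
\end{proposition}

\subsection{Explicit Formulas}

In this subsection $\mu_1,\mu_2>0$, and $K=[0,1]^2$ unless stated otherwise. Write $v=1/y=g'/g$ and
\[
\bar\delta=\sum_{i=1}^2\frac{\mu_i^2}{2\beta_i\sigma_i^2},\qquad
S(\gamma)=\gamma D+(1-\gamma)\Sigma,\qquad
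\psi(\gamma)=\gamma\,\mu^\top S(\gamma)^{-1}\mu-2\delta .
\]

\begin{corollary}\label{cor:explicit}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\delta\ge\bar\delta$, then $b^*=0$ and $g(x)=a_2x$.
\item If $\delta<\bar\delta$, then $f$ has a unique maximizer $p^0$ on $[0,\infty)^2$. Put $\gamma_1=1/(1+f(p^0))\in(0,1)$, $w_i=\gamma_1/p_i^0\in(0,\infty]$, and $w_0=\min\{w_1,w_2\}$. Then $w_0<b^*=\inf\{x>w_0:v(x)^2+v'(x)=0\}$, and
\begin{equation}\label{eq:pieces}
g(x)=\begin{cases}
g(w_0)(x/w_0)^{\gamma_1},&0\le x<w_0,\\[2pt]
a_2y^*\exp\big(-\int_x^{b^*}v(\xi)\,\dd\xi\big),&w_0\le x<b^*,\\[2pt]
a_2(x-b^*+y^*),&x\ge b^*,
\end{cases}
\end{equation}
where $y^*=1/v(b^*)$. For $0<x\le w_0$, we have $\bar\pi_i(x)=x/w_i$ and $\bar\theta_i(x)=\beta_i\sigma_i\gamma_1/w_i$.
\item The function $\psi$ has a zero $\gamma\in(0,1)$ if and only if $\delta<\bar\delta$, and this zero is unique. If $S(\gamma)^{-1}\mu\ge0$, then $\gamma_1=\gamma$ and $(1/w_1,1/w_2)^\top=S(\gamma)^{-1}\mu$. Otherwise, $w_j=\infty$ for the line $j$ with the smaller ratio $\mu_j/\sigma_j$, and the same formulas hold with that line deleted.
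\end{enumerate}
\end{corollary}

The condition $S(\gamma)^{-1}\mu\ge0$ always holds for $\rho\le0$. For $\rho>0$, it is the condition on the relative Sharpe ratio in Section 3.1 of \citet{bdg}. Our formulas for $w_1,w_2$ agree with theirs. Our $\psi$ replaces their quartic, which gives a wrong exponent (see Section \ref{sec:example}).

\begin{corollary}\label{cor:retention}
Suppose $\delta<\bar\delta$, and let $\Pi$ be the projection onto $[0,1]$. At each $x\in[w_0,b^*]$, at least one line has $\bar\pi_i(x)=1$. Whenever $\bar\pi_i(x)=1$, the other line $j$ has
\begin{equation}\label{eq:other}
\bar\pi_j(x)=\Pi\left(\frac{\mu_jy(x)-\rho\sigma_1\sigma_2r(x)}{\sigma_j^2(\beta_j+r(x))}\right).
\end{equation}
For $x\ge b^*$, this formula holds for both lines with $r(x)=0$. If $\rho\ge0$, both retention levels are nondecreasing on $[0,\infty)$.
\end{corollary}

Formula \eqref{eq:other} and the monotonicity are also in the revised version \citep{bdgrev}. That version further shows that monotonicity can fail for $\rho<0$. Theorem \ref{thm:main} covers such correlations, but we do not classify their switching patterns.

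For the closed forms, associate with a nonzero $q\in[0,1]^2$ the constants
\begin{gather*}
N_1=\tfrac12q^\top\Sigma q,\qquad N_2=\mu^\top q,\qquad N_3=\tfrac12q^\top Dq,\\
\kappa=1-\frac{N_3}{N_1},\qquad \gamma_{2\pm}=\frac{-N_2\pm\sqrt{N_2^2+4\delta(N_1-N_3)}}{2N_1}.
\end{gather*}

\begin{corollary}\label{cor:closed}
Suppose $\delta<\bar\delta$.
\begin{enumerate}[label=(\roman*)]
\item For any $K$, suppose that $\bar\pi=q$ on $[x_0,x_0+\ell]\subset(0,b^*]$, where $\ell>0$. Put $v_0=v(x_0)$ and $A_\pm=\pm(\kappa v_0-\gamma_{2\mp})$. Then, for $0\le\xi\le\ell$,
\begin{equation}\label{eq:v}
v(x_0+\xi)=\begin{cases}
\dfrac1\kappa\,\dfrac{A_+\gamma_{2+}e^{\gamma_{2+}\xi}+A_-\gamma_{2-}e^{\gamma_{2-}\xi}}{A_+e^{\gamma_{2+}\xi}+A_-e^{\gamma_{2-}\xi}},&N_1\ne N_3,\\[12pt]
\dfrac{\delta}{N_2}+\Big(v_0-\dfrac{\delta}{N_2}\Big)e^{-N_2\xi/N_1},&N_1=N_3 .
\end{cases}
\end{equation}
\item Let $q=(w_0/w_1,w_0/w_2)$, and replace the square by the segment $K=\{tq:0\le t\le1\}$. Then $\bar\pi(x)=\min\{x/w_0,1\}\,q$. The formulas for $b^*$ and $g$ in Corollary \ref{cor:explicit}(ii) hold, with $v$ given on $[w_0,b^*]$ by \eqref{eq:v} for $x_0=w_0$ and $v_0=\gamma_1/w_0$.
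\item If $\rho\ge0$, the value functions for this segment and for the square coincide if and only if $w_1=w_2$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (ii) gives the formulas of Theorems 3.4 and 3.6 of \citet{bdg}, with the corrected $\gamma_1$. Corollary \ref{cor:explicit}(i) is their Theorem 3.8. For the square, part (i) with $q=(1,1)$ gives the closed form wherever both lines retain all of their risk below the barrier.
\end{remark}

\section{A Numerical Illustration}\label{sec:example}

Take $K=[0,1]^2$, $\mu=(4,2)^\top$, $\sigma_i=\beta_i=1$, and $\delta=5<\bar\delta=10$. The maximizer of $h_0(\pi/z)$ over $\pi\in K$ is
\begin{equation}\label{eq:exmax}
\big(\min\{1,4z\},\ \min\{1,2z\}\big).
\end{equation}
The maximum is zero at $z=1$ and positive for $z<1$. Hence $y^*=1$ and $\bar\pi(b^*)=(1,1)$ for every $\rho$.

For $\rho=0$, we have $\psi(\gamma)=20\gamma-10$, so $\gamma_1=1/2$, $w_1=1/4$, and $w_2=1/2$. The quartic of \citet{bdg} reduces instead to $16\gamma^2+4\gamma-10$, which does not vanish at $1/2$. Substituting \eqref{eq:other} into $h_r(\bar\pi/y)=0$ gives
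\[
1+R(z)=\begin{cases}
2,&0\le z\le1/2,\\
z\big(4-5z+\sqrt{(4-5z)^2+4}\,\big),&1/2\le z\le4/5,\\
6z-5z^2,&4/5\le z\le1 .
\end{cases}
\]
The retention of Line 2 rises from $1/2$ at $x=1/4$ to one at $x\approx0.413$, and $b^*\approx0.566$.

For $0<\rho\le1/2$, these parameters give a counterexample to Theorem 3.4 of \citet{bdg}, whichever $\gamma_1\in(0,1)$ is used. Its hypotheses hold, since $\delta<\bar\delta$, $\rho\le2\le1/\rho$, and $N_1-N_3=\rho q_1q_2>0$. Above $w_0$, it prescribes the retention $q=(1,q_2)$ with
\[
q_2=\frac{2-4\rho(1-\gamma_1)}{4-2\rho(1-\gamma_1)}\in\Big(0,\frac12\Big).
\]
At its barrier, the proposed value function has $g''=0$ and satisfies $h_0(q/z)=0$ for $z=g/g'$. The HJB equation requires $h_0\le0$ on $K/z$, so $q$ must equal \eqref{eq:exmax}. But then $q_1=1$ forces $q_2\ge1/2$, a contradiction. The faulty step is Lemma 6.1 of that paper.

\section{Proof of Main Results}\label{sec:proofs}

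\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\emph{Step 1: the function $R$.}
The function $f$ vanishes near the origin and outside a bounded set, so it is Lipschitz. Since $K$ is convex and contains the origin, the sets $K/z$ shrink as $z$ increases. Thus $R$ is nonincreasing and vanishes for large $z$. The cone $\bigcup_{z>0}K/z$ is closed, so $f$ attains its maximum over it at some point $p^0$. Then $R(z)=f(p^0)$ whenever $zp^0\in K$, which holds for all small $z$. Being a Lipschitz function of $1/z$ that is constant near $0$ and near $\infty$, $R$ is Lipschitz.

\emph{Step 2: the function $g$.}
By Step 1, $b^*<\infty$, $r>0$ on $(0,b^*)$, and $r=0$ on $[b^*,\infty)$. Differentiating \eqref{eq:g} gives
\begin{equation}\label{eq:derivs}
y'=1+r,\qquad g'=\frac gy=a_2\exp\Big(\int_x^\infty\frac{r(\xi)}{y(\xi)}\,\dd\xi\Big),\qquad g''=-\frac{rg}{y^2}.
\end{equation}
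Near zero, $y(x)=x/\gamma_1$ with $\gamma_1=1/(1+R(0))$, so $g$ is a multiple of $x^{\gamma_1}$ there. Hence $g\in C[0,\infty)\cap C^2(0,\infty)$, and (i) follows.

\emph{Step 3: the saddle inequalities.}
Fix $x>0$, and write $p=\pi/y$ and $\bar p=\bar\pi/y$. Using \eqref{eq:derivs} and completing the square in $\theta$, we get
\begin{equation}\label{eq:square}
\frac{H(x,\pi,\theta)}{g(x)}=h_r(p)+\sum_{i=1}^2\frac{(\theta_i-\beta_i\sigma_ip_i)^2}{2\beta_i}.
\end{equation}
By \eqref{eq:feedback}, $\bar p$ maximizes $h_r$ over $K/y$. Since $r$ is the maximum of $f$ over that set,
\begin{equation}\label{eq:sign}
h_r(\bar p)\le0\quad(x>0),\qquad h_r(\bar p)=0\quad(0<x\le b^*).
\end{equation}
Indeed, $f(p)\le r$ gives $h_r(p)\le0$, and $f(p)=r>0$ gives $h_r(p)=0$. The endpoint $b^*$ follows by continuity.

For $p\in K/y$, optimality gives $\nabla h_r(\bar p)^\top(p-\bar p)\le0$. Expanding the quadratic $h_r$ at $\bar p$, we obtain
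\[
h_r(p)+\tfrac12(p-\bar p)^\top D(p-\bar p)\le h_r(\bar p).
\]
The left-hand side is exactly \eqref{eq:square} at $\theta=\bar\theta$. Therefore
\[
H(x,\pi,\bar\theta)\le g\,h_r(\bar p)\le H(x,\bar\pi,\theta)\qquad(\pi\in K,\ \theta\in\Rb^2).
\]
With \eqref{eq:sign} and (i), this proves both \eqref{eq:hjb} and \eqref{eq:verhyp}.

\emph{Step 4: regularity of the feedback.}
Take $x,\tilde x\ge0$ and put $d=\bar\pi(x)-\bar\pi(\tilde x)$. Adding the first-order inequalities for the two maximizers in \eqref{eq:feedback} gives
\[
d^\top\big(D+r(x)\Sigma\big)d\le\big(y(x)-y(\tilde x)\big)\mu^\top d-\big(r(x)-r(\tilde x)\big)\bar\pi(\tilde x)^\top\Sigma d .
\]
Since $D$ is positive definite and $y,r$ are Lipschitz, $\bar\pi$ is Lipschitz. Also $\bar\pi(0)=0$ and $y(x)\ge x$, so $\bar\theta$ is bounded. Theorem \ref{thm:ver} now gives the remaining assertions.\qed

\subsection{Proof of Corollary \ref{cor:explicit}}

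The maximum of $h_0$ is $\bar\delta-\delta$, attained at $D^{-1}\mu\ge0$. If $\delta\ge\bar\delta$, then $f=0$, which gives (i).

Otherwise $R(0)=f(p^0)>0$. Every maximizer of $f$ on the quadrant also maximizes the strictly concave function $h_{R(0)}$ there, with value zero. So $p^0$ is unique. We have $zp^0\in K$ exactly when $z\le w_0/\gamma_1$. Hence $r=R(0)>0$, $y=x/\gamma_1$, and $\bar p=p^0$ on $(0,w_0]$. Part (ii) now follows from $g'/g=v$ and $v^2+v'=-rv^2$.

For (iii), put $s=(1-\gamma)/\gamma$. Then $\psi(\gamma)=2\max_{\Rb^2}h_s$, and the maximizer is $\gamma S(\gamma)^{-1}\mu$. Thus $\psi$ increases strictly from $-2\delta$ to $2(\bar\delta-\delta)$ on $[0,1]$. At a zero in $(0,1)$, the maximizer also maximizes $f$ on $\Rb^2$, with value $s$. If it is nonnegative, it therefore equals $p^0$, and $\gamma=\gamma_1$. If it is not, then $p^0$ lies on an axis, because an interior maximizer of $h_{R(0)}$ would be global. Say $p_j^0=0<p^0_i$. The one-line formulas then apply, and the first-order conditions read
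\[
p_i^0=\frac{\mu_i}{\sigma_i^2(\beta_i+R(0))},\qquad \mu_j\le R(0)\rho\sigma_1\sigma_2p_i^0 .
\]
They imply $\mu_j/\sigma_j<\mu_i/\sigma_i$.\qed

\subsection{Proof of Corollary \ref{cor:retention}}

Suppose that both retention levels are below one at some $x\in(0,b^*)$. Then $\bar p$ maximizes $h_r$ on the quadrant locally, hence globally, with value zero. Thus $\bar p=p^0$, so $y(x)<w_0/\gamma_1$ and $x<w_0$. By continuity, this proves the first assertion. Maximizing \eqref{eq:feedback} in the remaining coordinate gives \eqref{eq:other}. When $r=0$, the two coordinates decouple.

For $\rho\ge0$, the right-hand side of \eqref{eq:other} is nondecreasing in $x$, because $y$ increases and $r$ does not. On $[w_0,\infty)$, it equals $\bar\pi_j$ wherever $\bar\pi_j<1$. So the continuous function $\bar\pi_j\le1$ is nondecreasing on each interval where it is below one, and hence everywhere.\qed

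\subsection{Proof of Corollary \ref{cor:closed}}

(i) By \eqref{eq:sign}, $N_2y-N_3-\delta y^2=N_1r$ on the interval. This is positive at $x_0$, so $N_2^2>4\delta N_3$, and $\gamma_{2\pm}$ are real and distinct. In terms of $g$, the same equation is
\[
N_1g''+N_2g'-N_3(g')^2/g-\delta g=0 .
\]
If $\kappa\ne0$, then $U=g^\kappa$ solves $N_1U''+N_2U'=\kappa\delta U$, and $v=U'/(\kappa U)$. If $\kappa=0$, then $N_1v'+N_2v=\delta$. Solving these linear equations gives \eqref{eq:v}.

(ii) We have $q=w_0p^0/\gamma_1$, so the proof of Corollary \ref{cor:explicit}(ii) applies to the segment with the same $p^0$, $\gamma_1$, and $w_0$. By \eqref{eq:feedback},
\[
\bar\pi=\min\Big\{1,\frac{N_2y}{2(N_3+N_1r)}\Big\}\,q .
\]
The fraction is increasing in $x$, and $\bar\pi(w_0)=q$. Hence $\bar\pi=q$ on $[w_0,\infty)$, and (i) applies.

(iii) If $w_1=w_2$, then $q=(1,1)$. By Corollaries \ref{cor:explicit} and \ref{cor:retention}, the maximizer for the square always lies in the segment. The two problems then have the same $R$, and so the same $g$.

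Conversely, suppose they have the same $g$, and hence the same $y$, $r$, and $b^*$. Then $h_r(q/y)=0$ on $[w_0,b^*]$, so $q$ is also the maximizer for the square there. If $q_j<1$, then \eqref{eq:other} is constant on this interval and smaller than one. This is impossible, since its argument is positive at $b^*$ and strictly increasing wherever it is positive. Thus $q=(1,1)$.\qed

\section{Conclusion}

With positive ambiguity aversion, cheap reinsurance, and costless transfers, the two-line robust dividend problem reduces to the equation $y'=1+R(y)$. The retention constraints enter $R$ only through a family of nested sets, and the barrier is reached when $R$ first vanishes. The parameter regimes affect the explicit formula for $R$, but play no role in the proof of optimality.

\appendix

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}

All payoffs vanish when $x=0$, so let $x>0$.

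\emph{Part I: existence of $u^*$.}
If $b=0$, the whole reserve is paid at once, and $J_g(u^*,\theta)=a_2x=g(x)$. Suppose $b>0$, and extend $\bar\pi$ by zero to negative arguments. A stochastic differential equation with Lipschitz coefficients, reflected at the end of a half-line, has a unique strong solution \citep{tanaka}. This gives $X\le b$ and $C_2$, with $X(0)=x\wedge b$ and
\[
\dd X=\sum_i\bar\pi_i(X)(\mu_i\,\dd t-\sigma_i\,\dd W_i)-\dd C_2 .
\]
Since $\bar\pi(x)/x$ is bounded, $\log X$ has bounded drift and volatility and is reflected at $\log b$. Hence $X$ never reaches zero.

To construct the transfers, reflect $X_1$ at zero by the one-sided Skorokhod map until $X_2=X-X_1$ reaches zero. Then exchange the roles of the lines, and repeat. During each stage after the first that is completed in $[0,T]$, the reflected line moves from $0$ to $X$. Its continuous path without transfers must therefore oscillate by at least $\min_{[0,T]}X>0$. So there are finitely many stages in $[0,T]$. Thus $u^*\in\mathcal U$, and $\tau=\infty$ under $u^*$.

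\emph{Part II: the inequalities.}
For $u\in\mathcal U$, $\theta\in\Theta$, and $n>1/x$, put $\tau_n=n\wedge\tau\wedge\inf\{t\ge0:X(t)\le1/n\}$. Transfers cancel in $X$. Applying It\^o's formula on $[0,\tau_n)$ and adding the jump at $\tau_n$, we get
\begin{equation}\label{eq:ito}
e^{-\delta\tau_n}g(X(\tau_n))+G(\tau_n)=g(x)+\int_0^{\tau_n}e^{-\delta t}H(X,\pi,\theta)\,\dd t-M_n-A_n,
\end{equation}
where $G$ is defined with $w=g$, and
\begin{align*}
M_n&=\sum_i\int_0^{\tau_n}e^{-\delta t}g'(X(t-))\sigma_i\pi_i\,\dd W_i^\theta,\\
A_n&=\sum_i\int_0^{\tau_n}e^{-\delta t}\big(g'(X(t-))-a_i\big)\dd C_i^c
+\sum_{0\le t\le\tau_n}e^{-\delta t}\Big[g(X(t-))-g(X(t))-\sum_ia_i\Delta C_i(t)\Big].
\end{align*}
Here $C_i^c$ is the continuous part of $C_i$. By concavity, $g'\ge a_2\ge a_1$, and $g'$ is bounded on $[1/n,\infty)$. Hence $A_n\ge0$ and $\Eb^\theta M_n=0$.

First take $\theta=\bar\theta(X^u)$, which is bounded and therefore admissible. Then $H\le0$ and $g\ge0$, so $\Eb^\theta G(\tau_n)\le g(x)$. Moreover, $\tau_n\uparrow\tau$. If $\tau_n<\tau<\infty$ for all $n$, then $X(\tau-)=0$, and no lump sum is paid at $\tau$. Thus $G(T\wedge\tau_n)\uparrow G(T\wedge\tau)$ for each $T$. Monotone convergence gives the first inequality in \eqref{eq:saddle}.

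Now take $u=u^*$ with $b>0$, and any $\theta\in\Theta$. Then $H\ge0$ and $A_n=0$, so \eqref{eq:ito} gives
\[
g(x)\le J_g(u^*,\theta)+g(1/n)+e^{-\delta n}g(b).
\]
Letting $n\to\infty$ proves the second inequality.\qed

\section{Proof of Proposition \ref{prop:unique}}

For a nonnegative Borel function $w$, write $\Tc w=\sup_u\inf_\theta J_w$ and $w^\varepsilon=w(\cdot+\varepsilon)$, where $\varepsilon>0$. The operator $\Tc$ is monotone, and for $k\ge0$,
\[
\Tc(kw)\le\max\{1,k\}\,\Tc w,\qquad
\Tc(w^\varepsilon)\le(\Tc w)^\varepsilon,\qquad
a_2x\le\Tc w(x)\le a_2\Big(x+\frac{\mu_1+\mu_2}{\delta}\Big).
\]
The first inequality holds because dividends are nonnegative. For the second, an insurer with reserve $x+\varepsilon$ can follow any strategy for reserve $x$ until that strategy ends, and then remain idle. The lower bound in the third comes from immediate payment. The upper bound follows by taking $\theta=0$ and applying It\^o's formula to $e^{-\delta t}X(t)$.

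Suppose that $V_1=\Tc(\lambda_1V_1)$ and $V_2=\Tc(\lambda_2V_2)$, where $0<\lambda_1<\lambda_2$. The bounds above show that $k=\sup V_1/V_2^\varepsilon$ is finite, and
\[
V_1\le\Tc(k\lambda_1V_2^\varepsilon)\le\max\{1,k\lambda_1/\lambda_2\}\,\Tc(\lambda_2V_2^\varepsilon)\le\max\{1,k\lambda_1/\lambda_2\}\,V_2^\varepsilon .
\]
This forces $k\le1$, that is, $V_1\le V_2^\varepsilon$.

Let $g_\lambda$ be the function \eqref{eq:g} with each $\beta_i$ replaced by $\beta_i/\lambda$. Theorem \ref{thm:main} gives $g_\lambda=\Tc(\lambda g_\lambda)$. Every nonnegative Borel solution $V$ of \eqref{eq:value} therefore satisfies $V(0)=0$ and
\[
g_{\lambda}(x-\varepsilon)\le V(x)\le g_{1/\lambda}(x+\varepsilon)\qquad(0<\lambda<1,\ 0<\varepsilon<x).
\]
As $\lambda\to1$, the corresponding functions $f$ converge uniformly and vanish on a common neighborhood of the origin. So the functions $R$ converge uniformly and vanish beyond a common point, and $g_\lambda\to g$ pointwise by \eqref{eq:g}. Letting $\lambda\uparrow1$ and then $\varepsilon\downarrow0$ gives $V=g$.\qed

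\end{document}
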